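# The Second-Order Term for the Submodular Welfare Problem in the Value Oracle Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the allocation of $m$ items among $n\ge2$ players whose monotone submodular utilities are accessible through value queries. The best known approximation factor for the total utility is $\alpha_n=1-(1-1/n)^n$, a refinement of Vondrák's $1-1/e$. Polynomially many queries cannot add a constant to it. We ask how much they can add as a function of $m$.

We give a randomized polynomial-time algorithm with expected factor $\alpha_n+n^{-O(1)}/\sqrt m$, and we show that $q\ge m$ queries cannot give more than $\alpha_n+O(\sqrt{(\log q)/m})$. For fixed $n$, our gain is therefore optimal up to a factor of $O(\sqrt{\log m})$.

When only value queries are counted and exponential computation is allowed, we determine the order of the gain for matroid constraints. Consider matroids on $N$ elements that are covered by $n$ independent sets. The optimal factor with $q$ value queries is $\alpha_n+\Theta(\sqrt{(\log q)/N})$ for $N^C\le q\le2^N$, where all constants are absolute. In this model, polynomially many queries achieve $1-1/e+\Theta(\sqrt{(\log N)/N})$ for general matroids, and $\alpha_n+\Theta(\sqrt{(\log m)/m})$ for Submodular Welfare with a fixed number of players.

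**Keywords:** submodular functions, matroids, combinatorial auctions, query complexity

## 1. INTRODUCTION

Let $f:2^X\to\mathbb R_+$ satisfy $f(\emptyset)=0$, and write $f_S(u)=f(S\cup\{u\})-f(S)$. The function is *monotone* if these marginal values are nonnegative, and *submodular* if, for $u\notin S$, they do not increase as $S$ grows. For the two maximization problems below, the best constant achievable with polynomially many evaluations of $f$ has long been known. Our subject is the next term in the approximation factor.

### 1.1 Combinatorial auctions

**The Submodular Welfare Problem.** *There are $m$ items and $n$ players with monotone submodular utilities $w_i:2^{[m]}\to\mathbb R_+$. Find disjoint bundles $S_1,\dots,S_n$ that maximize $\sum_iw_i(S_i)$.*

A *value query* asks for one number $w_i(S)$. With such queries, greedy allocation achieves $1/2$ [15], and Vondrák's continuous greedy algorithm achieves $1-1/e$ [21, 3]. Feldman, Naor and Schwartz [7] improved the factor to

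$$\alpha_n=1-(1-1/n)^n,$$

which is still the best known. Mirrokni, Schapira and Vondrák [17] proved that adding any constant to $\alpha_n$ takes exponentially many value queries. Better constants are possible with demand queries [6], which we do not use.

These results leave room for a gain that tends to zero with $m$. The obvious source of such a gain is to guess the owners of some items, but in polynomial time this reaches only an $O((\log m)/m)$ fraction of them. The analogous question for constraint satisfaction is the advantage over a random assignment, studied by Håstad and Venkatesh [12].

### 1.2 Submodular maximization subject to a matroid constraint

The more general problem is $\max\{f(S):S\in\mathcal I\}$, where $f$ is monotone submodular and $\mathcal M=(X,\mathcal I)$ is a matroid on $N$ elements. The factor $1-1/e$ is achievable [21, 3] and is the best constant, even for uniform matroids [18]. Later algorithms are combinatorial, deterministic or faster [10, 2, 11, 20], and approach the same factor.

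Call a matroid *$n$-covered* if $X$ is a union of $n$ independent sets. Submodular Welfare gives an $n$-covered matroid with $N=nm$, and every loopless matroid is $N$-covered. The method of [7] yields $\alpha_n-o(1)$ for $n$-covered matroids; Filmus, Schwartz and Smal [9] treat the uniform case in detail. On the negative side, Li, Liu and Vondrák [16] ruled out $1-1/e+\Omega(N^{-1/4})$ with polynomially many queries.

### 1.3 Our results

All algorithms are randomized, all factors are in expectation, and $n\ge2$.

- **A better polynomial-time factor** (Theorem 5.3). Submodular Welfare has a polynomial-time $(\alpha_n+n^{-C}/\sqrt m)$-approximation using value queries, where $C$ is an absolute constant.
- **A query-efficient algorithm for matroids** (Theorem 4.3). For $n$-covered matroids and $\epsilon$ below an absolute constant, the factor $\alpha_n+\epsilon$ is achievable with $(N/\epsilon)^{O(1)}e^{O(\epsilon^2N)}$ value queries. This algorithm takes exponential time and lists all independent sets.
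- **A matching limit** (Theorem 6.2). With $q\ge N$ value queries, the factor for $n$-covered matroids is at most $\alpha_n+O(\sqrt{(\log q)/N})$. For Submodular Welfare, the same holds with $m$ in place of $N$.

The last two results determine the trade-off between value queries and approximation for $n$-covered matroids, uniformly in $n$. They also determine it for Submodular Welfare with fixed $n$.

Both algorithms replace part of the continuous greedy trajectory by random jumps of length $h$. A jump loses nothing if its direction is, on average, as good as that of the optimal solution. Meanwhile the jumps make the endpoint fluctuate, and this fluctuation frees capacity worth $\Omega(h)\,OPT$. The main task is to find a good jump distribution for $h$ as large as possible. For $h\approx\epsilon$, we evaluate all relevant jumps from one common sample. For $h\approx1/\sqrt m$, we show that only the first two moments of a jump matter, and we optimize them over a semidefinite relaxation.

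*Remark.* Several ingredients are borrowed. The coordinates $1-e^{-z}$ and the stopping time come from [7]; see also [5]. Mixing a solution with the uniform vector, with the weights of Lemma 3.2, is used for coverage functions in [9]. Keeping one direction throughout the process and weighting time by $e^t$ is in the spirit of non-oblivious local search [10]. Discrete steps already give a gain in the classical bound $1-(1-1/k)^k$ [19]. Lemma 4.1 is modeled on optimal design [14], the clipping in Section 5 follows [4], and our hard instance adapts that of [17].

Section 3 describes the process. Sections 4 and 5 give the two algorithms, and Section 6 proves the lower bound.

## 2. PRELIMINARIES

We delete loops and assume that $\mathcal M$ is $n$-covered. Let $O$ be an optimal base and $OPT=f(O)$. Then $f(\{u\})\le OPT$ for all $u$, and $f(X)\le\min\{n,N\}\,OPT$. The matroid polytope $P(\mathcal M)$ contains $\frac1n\mathbf 1$. We will use

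$$1-1/e\le\alpha_n\le\min\{3/4,\ 1-1/e+1/(en)\}.$$

**Two extensions.** For $y\in[0,1]^X$, let $F(y)$ be the expected value of $f$ on a set containing each $u$ independently with probability $y_u$. Its first partial derivatives are nonnegative and its second partial derivatives are nonpositive [21].

For $z\in\mathbb R_+^X$, let $R\sim\mathrm{Poi}(z)$ have independent Poisson coordinates with means $z_u$. We write $f(R)$ for the value of its support, and define

$$G(z)=F(\mathbf 1-e^{-z})=\mathbf E[f(R)].$$

Let $\Delta_ug(R)=g(R+\mathbf 1_u)-g(R)$. For bounded $g$ we have $\partial_u\mathbf E[g(R)]=\mathbf E[\Delta_ug(R)]$. Both $\Delta_uf$ and $-\Delta_u\Delta_{u'}f$ take values in $[0,OPT]$, including when $u=u'$.

**Lemma 2.1.** *For every $S\subseteq X$:*

(a) *$G(z)+\mathbf 1_S\cdot\nabla G(z)\ge f(S)$ and $F(y)+\mathbf 1_S\cdot\nabla F(y)\ge f(S)$.*

(b) *$e^hG(z+h\mathbf 1_S)-G(z)\ge(e^h-1)f(S)$ for $h\ge0$.*

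(c) *If a random set $S'\subseteq S$ contains each element of $S$ with probability at least $p$, then $\mathbf E[f(S')]\ge pf(S)$.*

**Proof.** For (a), take expectations in $f(S)\le f(R)+\sum_{u\in S}f_R(u)$. The expected marginal value of $u$ equals $\partial_uG$ in the first case and is at most $\partial_uF$ in the second.

By (a), the derivative of $e^sG(z+s\mathbf 1_S)$ is at least $e^sf(S)$. Integration gives (b).

For (c), order $S$ and let $S_{<u}$ be the set of predecessors of $u$. Take expectations in $f(S')\ge\sum_{u\in S'}f_{S_{<u}}(u)$. $\square$

**Rounding.** Given $y\in P(\mathcal M)$, randomized pipage rounding returns an independent set of expected value at least $F(y)$, without evaluating $f$ [1, 3]. In particular, $F(y)\le OPT$.

**The Submodular Welfare Problem.** Take $X=[n]\times[m]$ and $f(S)=\sum_iw_i(\{j:(i,j)\in S\})$. A set is independent if it contains at most one pair for each item. If $y\ge0$ and $\sum_iy_{ij}=1$ for all $j$, then independently giving each item $j$ to player $i$ with probability $y_{ij}$ has expected welfare $F(y)$ [21].

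## 3. THE GREEDY PROCESS WITH JUMPS

Fix a horizon $T\in[1,2]$, a number of jumps $K$, and a jump length $h$, with $Kh\le T-1/2$. Fix also a *direction* $v\in P(\mathcal M)$, a *drift* $d\ge v$, and random *steps* $D_1,\dots,D_K\in\mathbb R^X$. Independently of the steps, draw $\tau\in[1/4,1/2]$ with density $\rho(\tau)$ proportional to $(\tau-1/4)^3(1/2-\tau)^3$.

**The process.** Follow $z(t)=td$ until time $\tau$. Then jump through the points

$$z_k=\tau d+h(D_1+\dots+D_k)\quad\text{at times}\quad t_k=\tau+kh,\qquad 0\le k\le K.$$

Finally, follow $z(t)=z_K+(t-t_K)d$ until time $T$. Our steps will always keep $z_k\ge0$. Let $J=[0,\tau]\cup[t_K,T]$, and let

$$\bar z=(T-Kh)v+h\sum_kD_k$$

be the endpoint that would result from $d=v$.

Each algorithm specifies a number $\theta\ge0$ and two functions of the steps: an output $y\in P(\mathcal M)$ and a vector $y^-$ with $0\le y^-\le y$. Let

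$$\Gamma=\{u:\ y_u-y^-_u\ge\theta v_u\}$$

be the set of coordinates with spare capacity. Define

$$\begin{aligned}\Phi(x;x_0,\dots,x_{K-1})={}&\int_Je^{t-T}\big(G(z(t))+x\cdot\nabla G(z(t))\big)\,dt\\&+\sum_{k=0}^{K-1}e^{t_k-T}\big(e^hG(z_k+hx_k)-G(z_k)\big)\\&+\theta\Big(F(y)+\sum_{u\in\Gamma}x_u\,\partial_uF(y)\Big).\end{aligned}$$

We evaluate this at a set $S$ and at the process itself:

$$U(S)=\mathbf E[\Phi(\mathbf 1_S;\mathbf 1_S,\dots,\mathbf 1_S)],\qquad V=\mathbf E[\Phi(v;D_1,\dots,D_K)].$$

**Lemma 3.1.** *Suppose that $\Pr[u\in\Gamma]\ge0.9$ for all $u$. Then, for every $S$,*

$$U(S)\ge(1-e^{-T}+0.9\,\theta)f(S),$$

*and*

$$V\le(1+\theta)\,\mathbf E[F(y)]+\mathbf E[G(z(T))-F(y^-)].$$

**Proof.** By Lemma 2.1(a,b), the first two terms in $U(S)$ total at least

$$f(S)\Big(\int_Je^{t-T}dt+\sum_k(e^{t_{k+1}-T}-e^{t_k-T})\Big)=(1-e^{-T})f(S).$$

The third term is at least $\theta f(S\cap\Gamma)$ by (a). Its expectation is at least $0.9\,\theta f(S)$ by (c).

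In $V$, the integrand is at most $\frac d{dt}[e^{t-T}G(z(t))]$, because $v\le d$. The $k$-th summand equals $e^{t_{k+1}-T}G(z_{k+1})-e^{t_k-T}G(z_k)$. So the first two terms total at most $G(z(T))$. Since $F$ is concave along nonnegative directions,

$$\theta\sum_{u\in\Gamma}v_u\partial_uF(y)\le(y-y^-)\cdot\nabla F(y)\le F(y)-F(y^-).\qquad\square$$

It therefore suffices to find steps for which $V$ is almost as large as $U(O)$.

We next locate the spare capacity. Let $T_n=n\ln\frac n{n-1}\in(1,2\ln2]$, so that $1-e^{-T_n}=\alpha_n$. The tangent to $1-e^{-s}$ at $s=T_n/n$ is

$$\ell(s)=\frac1n+\Big(1-\frac1n\Big)\Big(s-\frac{T_n}n\Big).$$

**Lemma 3.2.** *We have $\ell(s)=(1-\beta)/n+\beta s/T_n$ for some $0<\beta\le1-\frac1{6n}$. Moreover, for $s\le2$,*

$$\ell(s)-(1-e^{-s})\ge(s-T_n/n)^2/20.$$

**Proof.** With $a=1/(n-1)\le1$, we have

$$\beta=\frac{\ln(1+a)}a\le1-\frac a2+\frac{a^2}3\le1-\frac a6.$$

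The second claim follows from Taylor's theorem, since $e^{-2}/2>1/20$. $\square$

**Lemma 3.3.** *There are absolute constants $0<\eta<1/10$ and $C_0\in\mathbb N$ with the following property. Let $p\in[0,1]$, $\Lambda\ge1$, $K\ge C_0\Lambda^2n$ and $h=1/(2K)$. Let $\xi_1,\dots,\xi_K\in[-\Lambda,\Lambda]$ be i.i.d. with mean zero and standard deviation $\sigma$, where $|\sigma-\sqrt{p(1-p)}|\le1/(8\sqrt n)$. Then $Z=T_np+h\sum_k\xi_k$ satisfies*

$$\Pr\big[(Z-T_n/n)^2<20\eta hp\big]\le1/20.$$

**Proof.** The variance of $Z$ is $h\sigma^2/2$. We take $\eta$ small and $C_0$ large, and distinguish three cases.

Suppose that $\frac1{2n}\le p\le\frac34$. Then $\sigma\ge\sqrt p/4$, so the event confines $Z$ to an interval of $O(\sqrt\eta)$ standard deviations. By the Berry–Esseen theorem [8], its probability is

$$O\big(\sqrt\eta+\Lambda/(\sigma\sqrt K)\big)=O\big(\sqrt\eta+C_0^{-1/2}\big).$$

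Suppose that $p<\frac1{2n}$. Then $\sigma^2\le1/n$ and $|T_np-T_n/n|\ge\frac1{2n}$. By Chebyshev's inequality, $|Z-T_np|\le\frac1{4n}$ except with probability $8hn\le4/C_0$. In that case $(Z-T_n/n)^2\ge1/(16n^2)\ge20\eta hp$.

Suppose that $p>\frac34$. Then $|T_np-T_n/n|\ge\frac14$, and $|Z-T_np|\le\frac18$ except with probability $32h$. In that case $(Z-T_n/n)^2\ge1/64\ge20\eta hp$. $\square$

## 4. SUBMODULAR MAXIMIZATION SUBJECT TO A MATROID CONSTRAINT

In this section we count value queries only. We maintain a family of candidates for $O$ and draw the steps uniformly from a subfamily. The subfamily is chosen so that none of its members contains too many rare elements.

**Lemma 4.1.** *Let $\mathcal A\subseteq2^X$ be nonempty and $0<\delta<1$. There is $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\ge\delta|\mathcal A|/2$ whose average indicator vector $v$ satisfies*

$$\sum_{u\in S}\frac1{v_u+\delta}\le4N\qquad\text{for all }S\in\mathcal B.$$

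**Proof.** For a nonempty family $\mathcal B$ of $b$ sets, $b_u$ of which contain $u$, put

$$\Psi(\mathcal B)=2N\ln b-\sum_u\ln(b_u+\delta b)=N\ln b-\sum_u\ln(v_u+\delta).$$

Starting from $\mathcal A$, delete single sets as long as this increases $\Psi$ and leaves the family nonempty. At the end,

$$N\ln(b/\delta)\ge\Psi(\mathcal B)\ge\Psi(\mathcal A)\ge N\ln(|\mathcal A|/2).$$

This proves the bound on $|\mathcal B|$.

The remaining claim is immediate if $b=1$. Otherwise, deleting $S$ would lower $2N\ln b$ by at most $4N/b$. It would lower $\sum_u\ln(b_u+\delta b)$ by at least $\sum_{u\in S}1/(b_u+\delta b)$. Since $\Psi$ would not increase, the claim follows. $\square$

**Parameters.** Let $L$ be a large integer and $\delta=1/(NL^2)$. Given $\mathcal B\subseteq\mathcal I$ as in the lemma, let the steps be indicator vectors of independent uniform samples from $\mathcal B$. Set $d=v+\delta\mathbf 1$ and $y^-=\mathbf 1-e^{-\bar z}$. The other parameters depend on $n$.

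*Case 1: $n<24L$.* Take

$$K=24C_0L,\qquad h=\frac1{2K},\qquad T=T_n,\qquad\theta=\eta h,\qquad y_u=\ell(\bar z_u).$$

Both $\bar z/T$ and $\frac1n\mathbf 1$ lie in $P(\mathcal M)$. So Lemma 3.2 gives $y\in P(\mathcal M)$ and $y\ge y^-$. Lemmas 3.2 and 3.3, with $\Lambda=1$ and $p=v_u$, give $\Pr[u\in\Gamma]\ge0.9$.

*Case 2: $n\ge24L$.* Take

$$K=L,\qquad h=-\ln\Big(1-\frac1{2K}\Big),\qquad T=\frac12+Kh,\qquad\theta=0,\qquad y=\frac v2+\frac1{2K}\sum_kD_k.$$

Then $y\in P(\mathcal M)$. Also,

$$e^{-\bar z_u}=e^{-v_u/2}\Big(1-\frac1{2K}\Big)^{\sum_kD_{k,u}}\ge1-y_u.$$

Hence $y\ge y^-$ and $\Gamma=X$.

In both cases $h\le1/L$ and, for an absolute constant $c>0$,

$$\gamma:=\frac{1-e^{-T}+0.9\,\theta}{1+\theta}\ge\alpha_n+\frac cL.\tag{1}$$

Indeed, in Case 1 we have $\gamma-\alpha_n\ge\theta/10$, because $\alpha_n\le3/4$. In Case 2 we have $T\ge1+\frac1{8L}$. This gives $\gamma\ge1-\frac1e+\frac1{24L}$, whereas $\alpha_n\le1-\frac1e+\frac1{65L}$.

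**Lemma 4.2.** *For $0<\zeta<1/2$, one can estimate $U(S)$ within $\delta\,OPT$ for all $S\in\mathcal B$ simultaneously, with failure probability at most $\zeta$, using $(NL)^{O(1)}e^{16h^2N}\log(1/\zeta)$ value queries.*

**Proof.** Run the process once; this needs no queries. Draw $t$ uniformly from $J$. Draw one random set for each of $G(z(t))$, $G(z_k)$ and $F(y)$, and query these sets and their single-element modifications. This gives unbiased estimates of all terms of $U(S)$ except $G(z_k+h\mathbf 1_S)$.

For that term, reuse the sample $R\sim\mathrm{Poi}(z_k)$. The likelihood ratio of $\mathrm{Poi}(z_k+h\mathbf 1_S)$ to $\mathrm{Poi}(z_k)$ is

$$W_S(R)=\prod_{u\in S}e^{-h}(1+h/z_{k,u})^{R_u},$$

so $f(R)W_S(R)$ is an unbiased estimate. Since $z_k\ge d/4$, Lemma 4.1 gives

$$\mathbf E[W_S^2]=\exp\Big(h^2\sum_{u\in S}1/z_{k,u}\Big)\le e^{16h^2N}.$$

As $f\le N\cdot OPT$, the resulting estimator of $U(S)$ has second moment at most $(NL)^{O(1)}e^{16h^2N}OPT^2$. Its queries do not depend on $S$.

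By Chebyshev's inequality, an average of $(NL)^{O(1)}e^{16h^2N}$ independent copies is within $\delta\,OPT$ of $U(S)$ with probability at least $3/4$. The median of $O(N+\log(1/\zeta))$ such averages fails with probability at most $\zeta2^{-N}$. A union bound over $S$ finishes the proof. $\square$

**The Elimination Algorithm.** Start with $\mathcal A=\mathcal I$, and repeat the following round until $\mathcal A$ is empty.

1. Choose $\mathcal B\subseteq\mathcal A$ by Lemma 4.1.
2. Run the process $\delta^{-2}$ times. Round each output $y$ and query the value of the resulting set.
3. Compute estimates $\tilde U(S)$ for $S\in\mathcal B$ by Lemma 4.2, with $\zeta=\delta^3/(5N)$. Replace negative estimates by zero.
4. Delete from $\mathcal A$ every $S\in\mathcal B$ for which $\tilde U(S)$ is at most $1+\delta$ times the average of $\tilde U$ over $\mathcal B$.

Return the best set found in Step 2.

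**Theorem 4.3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and every $n$-covered matroid, the Elimination Algorithm with a suitable $L=\Theta(1/\epsilon)$ gives an $(\alpha_n+\epsilon)$-approximation in expectation. It makes $(N/\epsilon)^{O(1)}e^{O(\epsilon^2N)}$ value queries. Its running time is exponential in $N$.*

**Proof.** By Markov's inequality, each round deletes at least a $\delta/2$ fraction of $\mathcal B$, and hence at least a $\delta^2/4$ fraction of $\mathcal A$. There are thus at most $5N/\delta^2$ rounds. This proves the query bound and shows that all estimates are accurate with probability at least $1-\delta$.

Assume that they are, and consider the round in which $O$ is deleted. The average of $U$ over $\mathcal B$ equals $V$, because $D_{k+1}$ is uniform on $\mathcal B$ and independent of $(\tau,z_k)$. The deletion rule therefore implies

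$$U(O)\le(1+\delta)(V+\delta\,OPT)+\delta\,OPT.$$

Since $0\le z(T)-\bar z\le2\delta\mathbf 1$, we have $G(z(T))-F(y^-)\le2\delta N\cdot OPT$. Lemma 3.1 now gives

$$\mathbf E[F(y)]\ge(\gamma-O(\delta N))\,OPT.$$

A trial in Step 2 has value in $[0,OPT]$ and mean at least $\mathbf E[F(y)]$. So its value is at least $\mathbf E[F(y)]-\delta\,OPT$ with probability at least $\delta$. All trials of the round miss this value with probability at most $e^{-1/\delta}\le\delta$.

By (1), the expected factor is at least $\alpha_n+c/L-O(1/L^2)$. For large $L$, this is at least $\alpha_n+c/(2L)$. Take $L=\lfloor c/(2\epsilon)\rfloor$. $\square$

## 5. SUBMODULAR WELFARE

We now turn to polynomial time. Let $X=[n]\times[m]$ and $N=nm$. We may assume $f(X)>0$.

In place of a distribution over allocations, we keep a candidate for its first two moments. Let $\mathcal K$ be the convex set of pairs $(v,M)$, where $v\in\mathbb R^X$ and $M$ is a symmetric matrix, such that

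$$M-vv^{\mathsf T}\succeq0,\qquad M_{uu}=v_u,\qquad\sum_iv_{ij}=1,\qquad M_{(i,j),(i',j)}=0\ \ (i\ne i').$$

These constraints imply $v\in[0,1]^X$ and $|M_{uu'}|\le1$. The point $(\mathbf 1_O,\mathbf 1_O\mathbf 1_O^{\mathsf T})$ lies in $\mathcal K$.

**Parameters.** Set

$$\varphi=\frac1{30n^2},\quad\Lambda=n^{c_1},\quad K=\lceil n^{c_2}\sqrt N\,\rceil,\quad h=\frac1{2K},\quad T=T_n,\quad\theta=\eta h.$$

Here $c_1$ is a sufficiently large absolute constant, and $c_2$ is sufficiently large in terms of $c_1$. Since $n\ge2$, these powers of $n$ absorb absolute constants. In particular, $2h\Lambda\le\varphi/16$ and $K\ge C_0\Lambda^2n$. Constants hidden in $O(\cdot)$ below do not depend on $c_1$ or $c_2$.

**The steps.** Fix $(v,M)\in\mathcal K$ and put $d_u=\max\{v_u,\varphi\}$. Write $M-vv^{\mathsf T}=BB^{\mathsf T}$, and let $g=Br$, where $r$ is a vector of independent uniform signs. Then

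$$\mathbf E[g_u^2]=v_u(1-v_u)\le\frac14,\qquad\mathbf E[g_u^4]\le\frac3{16}.$$

Moreover, $\sum_ig_{ij}=0$ for each $j$, since the constraints of $\mathcal K$ give this sum variance zero.

Clip each coordinate of $g$ to $[-\Lambda/2,\Lambda/2]$. Then, for each item, subtract the average of its $n$ coordinates. The resulting vector $\xi$ is symmetrically distributed and satisfies $\|\xi\|_\infty\le\Lambda$ and $\sum_i\xi_{ij}=0$.

By the fourth-moment bound, clipping changes each coordinate by at most $1/\Lambda$ in $L^2$. Hence $\|\xi_u-g_u\|_{L^2}\le2/\Lambda$, and

$$\big|\mathbf E[(v+\xi)_u(v+\xi)_{u'}]-M_{uu'}\big|\le3/\Lambda.\tag{2}$$

Take $D_k=v+\xi_k$, where the $\xi_k$ are independent copies of $\xi$, subject to one safeguard. Once $\|h\sum_{l\le k}\xi_l\|_\infty$ exceeds $\varphi/16$, all later steps are set to $v$. Thus $\mathbf E[D_{k+1}\mid D_1,\dots,D_k]=v$, and always

$$\Big\|h\sum_{l\le k}(D_l-v)\Big\|_\infty\le\varphi/8.\tag{3}$$

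In particular, $z_k\ge\frac\varphi8\mathbf 1$. By the maximal form of Hoeffding's inequality [13], the safeguard is triggered with probability at most

$$2N\exp\Big(-\frac{\varphi^2K}{128\Lambda^2}\Big)\le\frac1{\Lambda N^2}\le\frac1{20}.\tag{4}$$

**The output.** Let $y_u=\ell(\bar z_u)$ and $y^-=\mathbf 1-e^{-z(T)}$. Since $\sum_i\bar z_{ij}=T$, we have $\sum_iy_{ij}=1$. Lemma 3.2 and (3) give $y_u\ge\frac1{6n^2}-\frac\varphi8\ge4\varphi$. So $y$ is a fractional allocation.

If $v_u<\varphi$, then $y^-_u\le z_u(T)\le2\varphi$, so $u\in\Gamma$ always.

If $v_u\ge\varphi$, then $z_u(T)=\bar z_u\le2$, and Lemma 3.2 gives $y_u\ge y_u^-$. Lemma 3.3 applies to the sum without the safeguard, because $2/\Lambda\le1/(8\sqrt n)$. Together with Lemma 3.2 and (4), it gives $\Pr[u\in\Gamma]\ge0.9$.

Lemma 3.1 therefore yields

$$U(O)\ge(\alpha_n+0.9\,\theta)\,OPT,\qquad V\le(1+\theta)\,\mathbf E[F(y)].\tag{5}$$

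### 5.1 A quadratic model

Write $\partial_x=x\cdot\nabla$. A termwise bound on $\partial_x^3G$ is too weak for our purpose. The next lemma shows that the random starting time $\tau$ reduces it to order $\sqrt N$ on average.

**Lemma 5.1.** *Let $z,x\in\mathbb R^X$ with $\|x\|_\infty\le2\Lambda$. Suppose that every coordinate of $z+\tau d$ lies in $[\varphi/16,2]$ for all $\tau\in[1/4,1/2]$. Then*

$$\mathbf E_\tau\sum_{u,u'}|\partial_u\partial_{u'}G(z+\tau d)|=O(n^5)\,OPT,$$

$$\mathbf E_\tau\,|\partial_x^3G(z+\tau d)|=O(n^9\Lambda^4\sqrt N)\,OPT.$$

**Proof.** Define

$$w(R)=-\sum_{u,u'}d_ud_{u'}\,\Delta_u\Delta_{u'}f(R).$$

Every term contributes nonnegatively, and $w\le N^2OPT$. For $R\sim\mathrm{Poi}(p)$, put $\omega(p)=\mathbf E[w(R)]=-\partial_d^2G(p)$.

Both $\rho$ and $\rho'$ vanish at $1/4$ and $1/2$. Integrating by parts twice,

$$\mathbf E_\tau\,\omega(z+\tau d)=-\int\rho''(\tau)\,G(z+\tau d)\,d\tau=O(n)\,OPT.\tag{6}$$

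The first claim follows because $d\ge\varphi\mathbf 1$.

For the second claim, let $p=z+\tau d$ and $R\sim\mathrm{Poi}(p)$. Put

$$Z=\sum_ux_u(R_u/p_u-1),\qquad Y=\sum_ux_u^2R_u/p_u^2.$$

Differentiating the Poisson probabilities shows that every bounded function $\psi$ satisfies

$$\partial_x\mathbf E[\psi]=\mathbf E[\psi Z],\qquad\partial_x^2\mathbf E[\psi]=\mathbf E[\psi(Z^2-Y)].$$

Also, $\mathbf E[Z^2]=\mathbf E[Y]=\sum_ux_u^2/p_u=O(\Lambda^2N/\varphi)$.

Apply the first identity to $\psi=\sum_{u,u'}x_ux_{u'}\Delta_u\Delta_{u'}f$, which satisfies $|\psi|\le(2\Lambda/\varphi)^2w$. We obtain

$$|\partial_x^3G(p)|\le\frac{4\Lambda^2}{\varphi^2}\,\mathbf E[w|Z|]\le\frac{2\Lambda^2}{\varphi^2}\Big(\sqrt N\,\omega(p)+\frac{\mathbf E[wZ^2]}{\sqrt N}\Big).\tag{7}$$

By the second identity, $\mathbf E[wZ^2]=\partial_x^2\omega(p)+\mathbf E[wY]$. We bound these two terms on average over $\tau$.

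First, $|\partial_x^2G|\le f(X)\,\mathbf E[Z^2+Y]$. Integration by parts as in (6) therefore gives

$$\mathbf E_\tau\,\partial_x^2\omega(z+\tau d)=-\int\rho''(\tau)\,\partial_x^2G(z+\tau d)\,d\tau=O(n\Lambda^2N/\varphi)\,OPT.$$

Second, $Y\le(32\Lambda/\varphi)^2|R|$, where $|R|=\sum_uR_u$ is Poisson with mean at most $2N$. The Poisson tail bound gives $\mathbf E[|R|;\,|R|>8N]\le2Ne^{-5N}$. Hence

$$\mathbf E[w|R|]\le8N\omega(p)+O(OPT).$$

By (6), the average of $\mathbf E[wY]$ over $\tau$ is $O(n\Lambda^2N/\varphi^2)\,OPT$.

Substituting these bounds and (6) into (7) gives $O(n\Lambda^4\sqrt N/\varphi^4)\,OPT$, as claimed. $\square$

Keep the process determined by $(v,M)$ fixed. For $(x,A)\in\mathcal K$, define $\hat U(x,A)$ as the expectation of $\Phi$ with first argument $x$ and with each $G(z_k+hx_k)$ replaced by

$$G(z_k)+h\,x\cdot\nabla G(z_k)+\tfrac12h^2\langle A,\nabla^2G(z_k)\rangle.$$

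This is an affine function of $(x,A)$.

**Lemma 5.2.** *For every $(v,M)\in\mathcal K$,*

$$\hat U(\mathbf 1_O,\mathbf 1_O\mathbf 1_O^{\mathsf T})\ge(\alpha_n+0.89\,\theta)\,OPT,$$

$$\hat U(v,M)\le(1+\theta)\,\mathbf E[F(y)]+0.01\,\theta\,OPT.$$

**Proof.** Let $x$ be $\mathbf 1_O$ or $D_{k+1}$. The error of the second-order Taylor expansion of $G(z_k+hx)$ is at most

$$h^3\int_0^1|\partial_x^3G(z_k+shx)|\,ds.$$

Condition on all the steps. Then $x$ and $z_k-\tau d$ are fixed, and $\tau$ still has density $\rho$. By (3) and $2h\Lambda\le\varphi/16$, Lemma 5.1 applies for each $s$. The weights $e^{t_{k+1}-T}$ in $\Phi$ are at most $1$, and $Kh=1/2$. So the expected Taylor errors total

$$O(h^2n^9\Lambda^4\sqrt N)\,OPT.\tag{8}$$

This bounds the difference between $U(O)$ and $\hat U(\mathbf 1_O,\mathbf 1_O\mathbf 1_O^{\mathsf T})$.

To compare $V$ with $\hat U(v,M)$, expand each $G(z_k+hD_{k+1})$ in the same way, and average over $D_{k+1}$ given $\tau$ and the earlier steps. The linear terms agree exactly.

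If the safeguard has not been triggered, the second moments of $D_{k+1}$ differ from $M$ by at most $3/\Lambda$ per entry, by (2). Otherwise they differ by at most $1$ per entry, and we use $\sum_{u,u'}|\partial_u\partial_{u'}G|\le N^2OPT$. By Lemma 5.1 and (4), the quadratic terms differ in total by

$$Kh^2\cdot O(n^5/\Lambda)\,OPT=O(hn^5/\Lambda)\,OPT.\tag{9}$$

Choose $c_1$ so that (9) is at most $\theta\,OPT/200$. Since $h\sqrt N\le n^{-c_2}$, we can then choose $c_2$ so that (8) is also at most $\theta\,OPT/200$. Both claims now follow from (5). $\square$

### 5.2 The algorithm

It remains to find a point of $\mathcal K$ that does almost as well as $O$ against its own affine function. We use online gradient ascent.

**The Algorithm for Submodular Welfare.** Let $H=\lceil C_1n^2N^4/\theta^2\rceil$ for a large absolute constant $C_1$. Start at any $p_1\in\mathcal K$.

1. For $i=1,\dots,H$, let $\hat U_i$ be the affine function determined by $p_i$. Sample an unbiased estimate $a_i$ of its gradient. Let $p_{i+1}$ be the Euclidean projection of $p_i+a_i/(f(X)\sqrt H)$ onto $\mathcal K$.
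2. Choose $i\in[H]$ uniformly at random. Run the process determined by $p_i$ to obtain $y$.
3. Allocate the items independently according to $y$.

To obtain $a_i$, run the process once, draw $t\in J$ uniformly, and replace each derivative of $F$ or $G$ by the corresponding difference of $f$ at a random set. This takes polynomially many queries. Each entry of $a_i$ is $O(OPT)$, so $\|a_i\|_2=O(N)f(X)$.

**Theorem 5.3.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $m\ge1$, the algorithm gives a*

$$\Big(1-\Big(1-\frac1n\Big)^n+\frac1{n^C\sqrt m}\Big)\text{-approximation}$$

*in expectation for the Submodular Welfare Problem. It uses only value queries and runs in time polynomial in $n$ and $m$.*

**Proof.** Projected gradient ascent with step size $\kappa$ satisfies

$$\sum_ia_i\cdot(p^*-p_i)\le\frac{\|p^*-p_1\|_2^2}{2\kappa}+\frac\kappa2\sum_i\|a_i\|_2^2$$

for every $p^*\in\mathcal K$ [22]. Take $p^*=(\mathbf 1_O,\mathbf 1_O\mathbf 1_O^{\mathsf T})$. The set $\mathcal K$ has diameter $O(N)$, and $f(X)\le n\,OPT$. Since $a_i$ is unbiased given $p_i$,

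$$\frac1H\sum_i\mathbf E[\hat U_i(p^*)-\hat U_i(p_i)]\le O(nN^2/\sqrt H)\,OPT\le0.01\,\theta\,OPT.$$

By Lemma 5.2, the expected welfare is at least

$$\frac{\alpha_n+0.87\,\theta}{1+\theta}\,OPT\ge\Big(\alpha_n+\frac\theta{10}\Big)OPT.$$

Finally, $\theta=\eta/(2K)\ge n^{-O(1)}/\sqrt m$.

Each projection is a convex quadratic minimization over an explicitly given bounded semidefinite set. The projections, matrix square roots and samples can all be computed in polynomial time to any inverse-polynomial accuracy. A sufficiently fine accuracy changes the bounds above by an arbitrarily small fraction of $\theta\,OPT$. $\square$

*Remark.* The proof does not use the fact that $f$ is a sum over players. It applies to any monotone submodular function under a partition matroid with $m$ parts of size $n$ and unit capacities.

## 6. A MATCHING LOWER BOUND

Let $0<\delta\le1/6$, let $2\le n\le1/\delta$, and let $X'$ have $nk$ elements. Put $p=1/2$ if $n=2$, and $p=1/n+\delta$ otherwise. Then $\lambda=1/p-1\ge1$. For $0\le a\le1$ and $b\ge0$, define

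$$\psi(a,b)=\begin{cases}(1-p(a+b))_+^{1/p}&\text{if }a-\delta\le p(a+b),\\[2pt](1-a+\delta)\big(1-\frac{b+\delta}\lambda\big)^\lambda&\text{otherwise.}\end{cases}$$

For a $k$-element set $O\subseteq X'$, let

$$f^O(S)=1-\psi\Big(\frac{|S\cap O|}k,\frac{|S\setminus O|}k\Big),\qquad g(S)=1-\Big(1-\frac{p|S|}k\Big)_+^{1/p}.$$

**Lemma 6.1.** *The function $f^O$ is monotone and submodular, takes values in $[0,1]$, and satisfies $f^O(\emptyset)=0$ and $f^O(O)\ge1-\delta$. For a fixed set $S$ and a uniformly random $O$,*

$$\Pr[f^O(S)\ne g(S)]\le e^{-\delta^2nk/5}.$$

**Proof.** The second case in the definition of $\psi$ is the region $(b+\delta)/\lambda<a-\delta$. Both factors are positive there.

On the line separating the regions, $a-\delta=(b+\delta)/\lambda=ps$, where $s=a+b$. Along this line, both formulas have value $(1-ps)^{\lambda+1}$ and gradient $-(1-ps)^\lambda(1,1)$. Thus $\psi$ is continuously differentiable.

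In each region, both partial derivatives are nonpositive and are nondecreasing in both variables; this uses $\lambda\ge1$. By continuity, the same holds throughout. So $f^O$ is monotone and submodular. Also $0\le\psi\le1$, $\psi(0,0)=1$ and $\psi(1,0)\le\delta$.

For $f^O(S)$ to differ from $g(S)$, the count $|S\cap O|$ must exceed its mean $\mu=|S|/n$ by more than

$$t=\delta k+(p-1/n)|S|.$$

Since $n\le1/\delta$, we have $t\ge\delta^2nk$. We also have $t^2\ge\delta^2nk\mu/2$. For $n\ge3$ this follows from $t^2\ge4\delta^2k|S|$, and for $n=2$ it follows from $\mu\le k$.

Bernstein's inequality holds for sampling without replacement [13]. It bounds the probability by

$$\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big)\le e^{-\delta^2nk/5}.\qquad\square$$

**Theorem 6.2.** *Let $n,m,N\ge2$. A randomized algorithm for Submodular Welfare that makes at most $q\ge m$ value queries has expected factor at most $\alpha_n+O(\sqrt{(\log q)/m})$. For $n$-covered matroids on $N$ elements and $q\ge N$, the expected factor is at most $\alpha_n+O(\sqrt{(\log q)/N})$. The implied constants are absolute.*

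**Proof.** Consider Submodular Welfare first, and let $\delta=6\sqrt{(\ln q)/m}$. If $\delta>1/6$, the claim is trivial. Otherwise, put $n'=\min\{n,\lfloor1/\delta\rfloor\}$ and $k=\lfloor m/n'\rfloor$. Then $n'k\ge m/2$ and $\alpha_{n'}\le\alpha_n+\delta$.

Apply the construction with $n'$ in place of $n$, on a set $X'$ of $n'k$ items. Partition $X'$ uniformly at random into sets $O_1,\dots,O_{n'}$ of size $k$, and give player $i\le n'$ the utility $f^{O_i}$. All other items are worthless, and all other players have utility zero. Then $OPT\ge n'(1-\delta)$.

Fix the algorithm's random bits, and run it with every $f^{O_i}$ replaced by $g$. This run determines at most $q$ queried sets and $n'$ relevant output bundles, all independent of the partition. By Lemma 6.1, the true utilities agree with $g$ on all these sets except with probability

$$(q+n')e^{-\delta^2m/10}\le\delta.$$

When they agree, the true run is identical to this one. Since $g(S)$ is a nondecreasing concave function of $|S|$, the welfare is then at most

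$$n'\big(1-(1-p)^{1/p}\big)\le n'(\alpha_{n'}+O(\delta)).$$

Here we used that $(1-p)^{1/p}$ is Lipschitz on $(0,1/2]$. When they disagree, the welfare is still at most $n'$. Averaging over the random bits and the partition shows that, on some instance, the expected factor is at most $\alpha_n+O(\delta)$.

For matroids, repeat the argument with $N$ in place of $m$ and a single function $f^O$. Use the uniform matroid of rank $k$ on $X'$, and add the remaining elements as worthless coloops. This matroid is $n$-covered. On its independent sets, $g(S\cap X')\le1-(1-p)^{1/p}$. $\square$

Taking $\epsilon$ to be a small multiple of $\sqrt{(\log q)/N}$ in Theorem 4.3 now gives the following.

**Corollary 6.3.** *Allow unlimited computation and, for matroids, unlimited independence queries. There is an absolute constant $C$ such that the optimal expected factor with $q$ value queries is:*

- *$\alpha_n+\Theta(\sqrt{(\log q)/N})$ for $n$-covered matroids, uniformly in $n\ge2$, when $N^C\le q\le2^N$;*
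- *$1-1/e+\Theta(\sqrt{(\log q)/N})$ for arbitrary matroids, in the same range;*
- *$\alpha_n+\Theta(\sqrt{(\log q)/m})$ for Submodular Welfare with fixed $n\ge2$, when $(nm)^C\le q\le2^m$.*

*Remark.* Two gaps remain. For Submodular Welfare with growing $n$, Theorems 4.3 and 6.2 differ by a factor of order $\sqrt n$ in the gain. For fixed $n$, we do not know whether the factor $\sqrt{\log m}$ between Theorem 5.3 and Corollary 6.3 can always be recovered in polynomial time.
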